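# Time and Samples Needed to Match the Infinite Sample SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Hush, Scovel and Steinwart compare a support vector machine (SVM) with its *model risk*, the $\gamma$-clipped risk it would attain from infinitely many samples. For data in the unit ball, fixed $\gamma\le1$ and a small fixed accuracy, their bound requires $O(C^2\ln C)$ samples, where $C$ is the regularization parameter. We ask how far any algorithm competing with this benchmark can improve on that number. With unlimited time, order $C$ samples are necessary and sufficient. Once the sample size $n$ exceeds a large multiple of $C$, time $\exp(O(C^2/n))$ suffices, up to polynomial factors.

For algorithms that return an affine classifier we prove conditional converses. Unless NP = RP, polynomial time is impossible with $O(C^a)$ samples for any $a<2$. Under Gap-ETH, the exponent $C^2/n$ is optimal up to a constant along every power law $n\asymp C^a$, $1\le a<2$, and the sample complexity of polynomial time learning has order $C^2/\ln C$. For arbitrary classifiers we rule out polynomial time with $O(C^a)$ samples, $a<2$, assuming that sparse noisy parities are hard and that $\gamma$ is small enough depending on $a$.

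## 1 Introduction

Hush et al. (Hush, Scovel, & Steinwart, 2003) propose judging a tractable learning algorithm by how closely it approaches its own infinite sample risk $r_*$. They call the difference the algorithmic estimation error. For a soft margin SVM whose offset minimizes the empirical $\gamma$-clipped risk, their Theorem 4.1 makes this error smaller than a fixed $\epsilon$ with $O(\kappa^2\ln\kappa)$ samples. Here the data lie in the unit ball, $\gamma$ is fixed, and $\kappa=C/\gamma$.

The square looks improvable. The regularized hinge objective converges at rate $C/n$ (Sridharan, Shalev-Shwartz, & Srebro, 2008), and the benchmark comes from convex programs rather than from an intractable minimization. However, classifiers with nearly equal hinge objectives can have very different errors, so these fast rates do not bound the algorithmic estimation error.

We show that the square can be removed statistically but, under standard complexity assumptions, not efficiently. At a small fixed accuracy the sample complexity is $\Theta(\kappa)$. A larger sample of size $n$ brings the running time down to $\exp(O(\kappa^2/n))$ times a polynomial. For learners that return affine classifiers, Gap-ETH implies that this exponent is optimal along all power laws between $\kappa$ and $\kappa^2$. It also implies that polynomial time learners of this kind can save a factor of order $\ln^2\kappa$ over the bound of Hush et al., and no more. The weaker assumption NP $\ne$ RP already prevents them from saving a power of $\kappa$.

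The reason is that the infinite sample SVM amplifies very small biases. We construct distributions in dimension $d$ whose hinge risk is constant on a region containing every solution of an NP-hard problem. Changing the probabilities by a relative amount $O(d/\kappa)$ makes the SVM select such a solution exactly. A learner that matches the SVM before it can see this change must find an approximate solution by itself.

Tradeoffs between time and sample size were first obtained from cryptographic assumptions (Decatur, Goldreich, & Ron, 2000; Shalev-Shwartz, Shamir, & Tromer, 2012), and for halfspaces from an assumption on random formulas (Daniely, Linial, & Shalev-Shwartz, 2013). The closest work in method is that of Blanc et al. (Blanc, Koch, Strassle, & Tan, 2025), who derive tradeoffs from NP-hardness, even for improper learners, using concept classes built from encoded certificates. We share two ideas with them: the learning problem contains a witness, and the reduction produces a suitable sample by chance without knowing that witness. In our setting the benchmark is an existing algorithm, and the upper and lower bounds match over a polynomial range of sample sizes.

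Competing with the *best* large margin halfspace is also known to be hard (Ben-David & Simon, 2000; Daniely, 2016; Diakonikolas, Kane, & Manurangsi, 2019). Those lower bounds hold however many samples are available. They do not apply directly to the model risk, which can be attained efficiently from enough data.

Section 2 gives the definitions and the tilting theorem behind our computational lower bounds. Section 3 applies it to learners that return affine classifiers, and Section 4 to arbitrary learners. Section 5 gives the matching algorithm and determines the sample complexity when time is unlimited.

## 2 Tilted distributions

Let $X$ be the unit ball of $\mathbb R^d$, let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and let $Y=\{-1,1\}$. Data bounded by $K$ reduce to this case on replacing $C$ by $CK^2$. We identify $(\psi,b)$ with the function $x\mapsto\psi\cdot x+b$. For a probability measure $Q$ on $X\times Y$ put

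$$J_Q(\psi,b)=|\psi|^2+C\,E_Q\max\big(0,1-y(\psi\cdot x+b)\big),\qquad \psi_Q(b)=\arg\min_\psi J_Q(\psi,b).$$

The minimizer is unique by strong convexity. For $0<\gamma\le1$ let $c_\gamma(t)=\min(1,\max(0,1-t/\gamma))$. The clipped risk and the misclassification error are

$$R_Q(f)=E_Q\,c_\gamma(yf(x)),\qquad e_Q(f)=Q\big(y\ne \operatorname{sign}f(x)\big),$$

with $\operatorname{sign}0=1$. Thus $e_Q\le R_Q$. The model risk in Theorem 4.1 of (Hush et al., 2003) is

$$r_*(\mathcal P)=\inf_{b\in\mathcal B}R_{\mathcal P}(\psi_{\mathcal P}(b),b),\qquad \mathcal B=\{b:|b|\le1+\sqrt C\}.\tag{1}$$

Throughout, $\kappa=C/\gamma$.

**Definition 2.1.** Fix a rational $\gamma\in(0,1]$. A *learner* is a randomized algorithm that is given integers $\kappa$ and $d$, draws at most $n(\kappa)$ independent examples from $\mathcal P$, and returns a classifier $\hat f$. It is *proper* if $\hat f$ is affine. It has *estimation error $\epsilon$* if, for all sufficiently large $\kappa$, all $d$ and all $\mathcal P$,

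$$e_{\mathcal P}(\hat f)\le r_*(\mathcal P)+\epsilon$$

with probability at least $3/4$.

This asks less than Hush et al. do, since it charges the learner only for misclassifications and allows it to beat $r_*$. Our lower bounds therefore also apply to their two-sided notion. Our upper bound holds for the clipped risk, but is one-sided.

Polynomial time means worst case time polynomial in $\kappa$ and $d$, both for learning and for evaluating $\hat f$. In each lower bound the coordinates of the examples come from a fixed finite set of rationals.

**Definition 2.2.** A finitely supported probability measure $\nu$ on $X$ is *balanced* if its mean is zero. Fix such a $\nu$, together with $M\ge1$ and $0<\theta\le1$. For $u\in[-1,1]^d$, let $\pi_u$ give mass $(1\pm u_i)/(2d)$ to $\pm\mathbf e_i/M$, for $i=1,\dots,d$. The *tilted distribution* $\mathcal P_u$ is the law of $(yw,y)$, where

$$w\sim(1-\theta)\nu+\theta\pi_u$$

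and $y$ is an independent uniform sign.

The next theorem says that a slight tilt places the SVM solution at a prescribed point.

**Theorem 2.1.** *Let $\nu$ be balanced. Let $v\in\mathbb R^d$ satisfy $|v|_\infty\le M$ and $\gamma\,v\cdot w\le1$ on the support of $\nu$. Suppose that $\kappa\ge2M^2d/\theta$, and put $u=\frac{2Md}{\theta\kappa}v$. Then $(\gamma v,0)$ minimizes $J_{\mathcal P_u}$ over all $(\psi,b)$, and*

$$r_*(\mathcal P_u)\le R_{\mathcal P_u}(\gamma v,0)\le(1-\theta)\,\nu(v\cdot w<1)+\theta.\tag{2}$$

*Moreover, every event $\mathcal E$ determined by $n$ examples and independent random bits satisfies*

$$\mathcal P_0^n(\mathcal E)\ge\mathcal P_u^n(\mathcal E)^2\,\exp\Big(-\frac{4M^4}{\theta}\,\frac{nd^2}{\kappa^2}\Big).\tag{3}$$

*Proof.* The condition on $\kappa$ gives $|u|_\infty\le1$. Under $\mathcal P_u$ we have $yx=w$, $Ey=0$ and

$$Ew=\frac{\theta u}{Md}=\frac{2v}{\kappa}.$$

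Using $\max(0,1-t)\ge1-t$ and $C=\gamma\kappa$ we obtain

$$J_{\mathcal P_u}(\psi,b)\ge|\psi|^2+C-2\gamma\,\psi\cdot v=|\psi-\gamma v|^2+C-\gamma^2|v|^2 .$$

Equality holds at $(\gamma v,0)$, because $\gamma v\cdot w\le1$ on the supports of both $\nu$ and $\pi_u$. Hence this point is a minimizer, and $\psi_{\mathcal P_u}(0)=\gamma v$. Its clipped loss vanishes whenever $v\cdot w\ge1$, which proves (2).

The laws of $w$ under $\mathcal P_u$ and $\mathcal P_0$ differ only at the points $\pm\mathbf e_i/M$. Each of these has mass at least $\theta/(2d)$ under the second law. Therefore

$$\chi^2(\mathcal P_u\|\mathcal P_0)\le 2\sum_{i=1}^d\frac{(\theta u_i/2d)^2}{\theta/2d}=\frac{\theta|u|^2}{d}\le\frac{4M^4d^2}{\theta\kappa^2}.$$

By the Cauchy–Schwarz inequality, $\mathcal P_u^n(\mathcal E)^2\le\mathcal P_0^n(\mathcal E)\,(1+\chi^2(\mathcal P_u\|\mathcal P_0))^n$. This gives (3). ♦

Sampling from $\mathcal P_0$ requires no knowledge of $v$, which is what makes the theorem useful in reductions.

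Our computational lower bounds use the benchmark only through (2). Since $(\gamma v,0)$ minimizes over both variables, they hold equally for the model risk of the SVM without offset, of the usual SVM with free offset, and of the variant in Section 6 of (Hush et al., 2003) that refits the offset after training.

## 3 Proper Learning

We use the randomized forms of two standard hypotheses.

- *ETH* states that satisfiability of 3CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, & Zane, 2001).
- *Gap-ETH* states that, for some $\sigma',\lambda'>0$, time $O(2^{\lambda'm})$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates at least $\sigma'm$ clauses (Dinur, 2016; Manurangsi & Raghavendra, 2017).

We also use the PCP theorem of (Dinur, 2007). For an absolute constant $\sigma'>0$, it reduces satisfiability with $m$ clauses in polynomial time to the gap problem above with $m\,(\ln m)^{O(1)}$ clauses.

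**Theorem 3.1.** *Under each hypothesis below there is $\epsilon_0>0$ with the following property. For all rational $\gamma\in(0,1]$, $a\in[1,2)$ and $A\ge1$, no proper learner with estimation error $\epsilon_0$ has the listed resources.*

1. *If NP $\ne$ RP: $n(\kappa)\le A\kappa^a$ and polynomial time.*
2. *Under ETH: $n(\kappa)\le A\kappa^a$ and time $\mathrm{poly}(\kappa,d)\exp(\kappa^{a'})$, where $0<a'<2-a$.*
3. *Under Gap-ETH: $n(\kappa)\le A\kappa^a$ and time $\mathrm{poly}(\kappa,d)\exp(c\,\kappa^{2-a}/A)$, where $c>0$ depends only on the constants in the hypothesis.*
4. *Under Gap-ETH: $n(\kappa)=o(\kappa^2/\ln\kappa)$ and polynomial time.*

*Proof.* A *triple system* is a list of three element subsets of $\{1,\dots,d\}$. A set $S$ *solves* a triple if it contains exactly one of its elements. Let $G_\sigma$ be the problem of distinguishing *solvable* systems, in which some $S$ solves every triple, from systems in which every $S$ fails on at least a fraction $\sigma$ of the triples. We recall the standard reduction to this problem, which goes back to (Schaefer, 1978), because its size matters here.

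**Lemma 3.1.** *The gap problem for 3CNF formulas with $m$ clauses and gap $9\sigma$ reduces in polynomial time to $G_\sigma$ with $9m$ triples and $d=\Theta(m)$.*

*Proof.* Regard membership in $S$ as a truth value. Consider a clause $l_1\vee l_2\vee l_3$ on variables $x_1,x_2,x_3$. All other elements named below are new and private to this clause.

The triples $\{p_1,p_2,z\}$, $\{p_1,p_2,z'\}$, $\{z,z',p_3\}$ can be solved together, and doing so forces $z$ to be false. The three triples $\{x_j,\bar x_j,z\}$ then force $\bar x_j$ to be the negation of $x_j$. Finally add

$$\{\bar l_1,q_1,q_2\},\qquad\{l_2,q_2,q_3\},\qquad\{\bar l_3,q_3,q_4\}.$$

The first and last of these can be solved by a choice of $q_1,q_4$ exactly when $q_2\le l_1$ and $q_3\le l_3$. So all three can be solved exactly when the clause is true. A satisfying assignment therefore extends to a solution, and a violated clause always leaves one of its nine triples unsolved. ♦

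We may take $\sigma\le1$ rational. Given a triple system, define $\nu$ by choosing a uniform triple $\{i,j,k\}$ and then a uniform entry of the list

$$\mathbf e_i,\quad \mathbf e_j,\quad \mathbf e_k,\quad -\tfrac12(\mathbf e_i+\mathbf e_j+\mathbf e_k),\quad -\tfrac12(\mathbf e_i+\mathbf e_j+\mathbf e_k).\tag{4}$$

These vectors lie in $X$ and sum to zero, so $\nu$ is balanced. Set $M=4$ and $\theta=\epsilon_0=\sigma/40$.

**Lemma 3.2.** *Let $f=(\psi,b)$, and let $\varphi$ be the fraction of triples not solved by $S_\psi=\{i:\psi_i<0\}$. Then for every $u$,*

$$e_{\mathcal P_u}(f)\ge(1-\theta)\Big(\frac15+\frac{\varphi}{10}\Big).$$

*Proof.* A slight increase of $b$ changes no prediction on the finite support. We may thus assume that $\beta=|b|>0$ and that $f$ has no zero on the support.

A vector $w$ in (4) gives the two examples $(w,1)$ and $(-w,-1)$. With $t=\psi\cdot w$, the number of mistakes on this pair is $0$ if $t>\beta$, is $1$ if $|t|<\beta$, and is $2$ if $t<-\beta$. The five values of $t$ belonging to a triple sum to zero, so at most four of them exceed $\beta$.

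- If at most two exceed $\beta$, there are at least three mistakes.
- If exactly three do, the other two sum to less than $-3\beta$. One of them is then below $-\beta$, and again there are at least three mistakes.
- If four do, the remaining value is below $-4\beta$ and there are two mistakes. This value cannot belong to the repeated vector. Hence exactly one of $\psi_i,\psi_j,\psi_k$ is negative, and $S_\psi$ solves the triple.

Of the ten equally likely examples of a triple, $f$ therefore misclassifies at least two, and at least three if the triple is unsolved. ♦

**Lemma 3.3.** *Let $c_1=1024/\theta$, and consider a proper learner with estimation error $\epsilon_0$. Suppose that the system is solvable, that $d$ is sufficiently large, and that $\kappa\ge c_1d$. When run on $\mathcal P_0$, the learner returns a classifier with $\varphi<\sigma$ with probability at least*

$$\tfrac12\exp\big(-c_1n(\kappa)d^2/\kappa^2\big).$$

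*Proof.* Let $S$ be a solution. Put $v_i=-4$ for $i\in S$ and $v_i=1$ otherwise. On each list (4), $v\cdot w$ takes the value $-4$ once and the value $1$ four times. Theorem 2.1 applies and gives a tilt $u$ with $r_*(\mathcal P_u)\le(1-\theta)/5+\theta$.

Under $\mathcal P_u$, the guarantee of the learner and Lemma 3.2 show that with probability at least $3/4$,

$$(1-\theta)\frac\varphi{10}\le\theta+\epsilon_0=\frac\sigma{20}.$$

This implies $\varphi<\sigma$. Now apply (3) to the event $\{\varphi<\sigma\}$. ♦

We return to the theorem. An example from $\mathcal P_0$ can be generated from the triple system in expected time $\mathrm{poly}(d)$. The inequality $\varphi<\sigma$ can be checked directly, and it never holds on a negative instance of $G_\sigma$. Repeating a learner with running time $T(\kappa,d)$ therefore decides $G_\sigma$ with one-sided error in time

$$\mathrm{poly}(d)\;T(\kappa,d)\,\exp\big(c_1n(\kappa)d^2/\kappa^2\big),\tag{5}$$

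where $n(\kappa)$ may be replaced by any upper bound. It remains to choose $\kappa\ge c_1d$. In the first two parts $\sigma$ comes from the PCP theorem, and in the last two from Gap-ETH.

For part 1, take $\kappa=d^j$ with an integer $j\ge2/(2-a)$. Then $n(\kappa)d^2/\kappa^2\le A$, so (5) is polynomial and NP = RP.

For part 2, choose a rational $a''\in(a',2-a)$ and take $\kappa=\lceil d^{1/a''}\rceil$. Since $a''<1$, we have $\kappa\ge c_1d$ for large $d$. The logarithm of (5) is

$$O\big(\ln d+d^{a'/a''}+d^{\,2-(2-a)/a''}\big),$$

and both exponents are less than one. With $d=m(\ln m)^{O(1)}$ this is $o(m)$, contrary to ETH.

For the remaining parts, Gap-ETH and Lemma 3.1 give $\lambda>0$ such that $G_\sigma$ cannot be decided in time $O(\exp(\lambda d))$.

For part 3, fix an integer $\Lambda\ge\max(c_1,4c_1/\lambda)$ and set $c=\lambda/(8\Lambda)$. Let $\kappa$ be the least integer with $\kappa^{2-a}\ge A\Lambda d$. Since $0<2-a\le1$, we have $\kappa\ge c_1d$ and $\kappa^{2-a}\le2A\Lambda d$. Consequently

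$$c\,\kappa^{2-a}/A\le\lambda d/4,\qquad c_1n(\kappa)d^2/\kappa^2\le c_1d/\Lambda\le\lambda d/4 .$$

So (5) is at most $\mathrm{poly}(d)\exp(\lambda d/2)$, a contradiction.

For part 4, suppose that $T(\kappa,d)=O((\kappa d)^p)$. Take $\kappa=2^{\lceil\mu d\rceil}$ with a rational $0<\mu\le\lambda/(2p)$. Then $n(\kappa)d^2/\kappa^2=o(d^2/\ln\kappa)=o(d)$. Hence (5) is at most $\exp(\lambda d/2+o(d))$, again a contradiction. ♦

In part 1 the dimension can be an arbitrarily small power of $\kappa$. On these instances, minimizing the training error over affine classifiers succeeds with $O(d)$ examples. The need for nearly $\kappa^2$ examples is thus entirely computational.

## 4 Improper Learning

The distributions of Section 3 have small supports, so an improper learner could handle them with a table. To exclude such learners we apply Theorem 2.1 to a different balanced measure.

Write $s_I=\prod_{i\in I}s_i$. A *noisy $k$-parity example* for a secret $s\in\{-1,1\}^N$ is a pair $(I,\chi)$, where $I$ is a uniform $k$-subset of $\{1,\dots,N\}$ and $\chi=\xi s_I$. Here $\xi$ is an independent sign that equals $-1$ with probability $\eta$. In a *null example*, $\chi$ is instead an independent uniform sign.

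**Assumption 4.1.** There is $c_0>0$ such that the following holds for each fixed $\eta\in(0,1/2)$ and each sufficiently large fixed $k$. No algorithm running in time $\mathrm{poly}(N)$ distinguishes $N^{c_0k}$ noisy $k$-parity examples with a uniform secret from null examples, with advantage $1/2$ for all large $N$.

This is a form of the sparse noisy parity assumption (cf. Alekhnovich, 2003). Known polynomial time algorithms need about $N^{k/2}$ examples. See (Daniely, 2016) for a discussion of the evidence.

**Theorem 4.1.** *Suppose that Assumption 4.1 holds, and let $0<\epsilon<1/4$ and $1\le a<2$. There is $\gamma_0>0$ such that, for every rational $\gamma\in(0,\gamma_0]$, no polynomial time learner with $n(\kappa)=O(\kappa^a)$ has the following guarantee: for all large $\kappa$, all $d$ and all $\mathcal P$ with $r_*(\mathcal P)\le\epsilon$,*

$$e_{\mathcal P}(\hat f)\le\tfrac12-\epsilon$$

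*with probability at least $3/4$. In particular, no such learner has estimation error $\frac12-2\epsilon$.*

*Proof.* We use the representation of parity by low degree features from (Daniely, 2016). We may assume that $\epsilon$ is rational. Put $\eta=\theta=\epsilon/3$ and fix an integer $j\ge3/(2-a)$. Choose $k$ so large that Assumption 4.1 applies and that $l=\lceil\sqrt{k/\eta}\,\rceil$ satisfies $l<k$ and $2jl<c_0k$. Index coordinates by the subsets $J\subset\{1,\dots,N\}$ with $|J|\le l$, so that $d\le(N+1)^l$. Set $\kappa=d^j$.

Given $(I,\chi)$, draw independent uniform signs $\omega_0$ and $\omega_i$, $i\in I$. Define $\phi\in X$ by $\phi_J=2^{-k}\omega_J$ if $J\subset I$, and $\phi_J=0$ otherwise. Put

$$w=\chi\,\omega_I\,\phi,\qquad x=\omega_0\phi,\qquad y=\omega_0\,\chi\,\omega_I.\tag{6}$$

Then $x=yw$, and $y$ is uniform and independent of $w$.

Fix a secret $s$ and let $\nu$ be the law of $w$. Each nonzero coordinate of $w$ equals $2^{-k}\chi\,\omega_{I\setminus J}$ with $I\setminus J\neq\emptyset$. Hence $\nu$ is balanced.

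Let $z_i=\omega_is_i$ and $t=\sum_{i\in I}z_i$. The product $z_I$ is a function of $t$, and $t$ takes at most $l+1$ values in $[-l,l]$. So there is a polynomial $q$ of degree at most $l$, depending only on $k$ and $l$, with $q(t)=z_I$ whenever $|t|\le l$. Expanding with $z_i^2=1$ gives

$$q(t)=\sum_{J\subset I,\ |J|\le l}\alpha_{|J|}z_J .$$

Define $v_J=2^k\alpha_{|J|}s_J$. Then $v\cdot w=\xi z_Iq(t)$, and Chebyshev's inequality yields

$$\nu(v\cdot w\ne1)\le\eta+k/l^2\le2\eta .$$

Both $|v|_\infty$ and $|v\cdot w|$ are bounded by an integer $M\ge 1$ depending only on $k$ and $l$. Set $\gamma_0=1/M$. For $\gamma\le\gamma_0$ and large $N$, Theorem 2.1 gives a tilt $u$ with $r_*(\mathcal P_u)\le\epsilon$.

Suppose that a learner with the stated guarantee exists. Since $n(\kappa)d^2/\kappa^2=O(1/d)$, inequality (3) shows that, when run on $\mathcal P_0$, it achieves $e_{\mathcal P_u}(\hat f)\le\frac12-\epsilon$ with probability at least $9/16-o(1)$. The total variation distance between $\mathcal P_u$ and $\mathcal P_0$ is at most $\theta$. On this event, therefore, $e_{\mathcal P_0}(\hat f)\le\frac12-\frac{2\epsilon}3$.

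We now build a distinguisher. It generates each example by (6) with probability $1-\theta$. Otherwise it generates $(yw,y)$ with $w\sim\pi_0$ and an independent uniform sign $y$. It runs the learner, tests $\hat f$ on $N$ further examples, and accepts if the test error is at most $\frac12-\frac\epsilon3$. This takes time $\mathrm{poly}(N)$. For large $N$ it consumes at most $(N+1)^{2jl}+N\le N^{c_0k}$ input examples.

On noisy parities the generated examples have law $\mathcal P_0$, so the acceptance probability is at least $9/16-o(1)$. On null examples $y$ is uniform and independent of $x$ in both parts of the mixture. Every classifier then has error $1/2$, and the acceptance probability is $o(1)$. This contradicts Assumption 4.1. ♦

## 5 Estimation Error

We now show that the exponent in Theorem 3.1 is attained. One half of the sample locates the infinite sample solution within a ball of radius $O(C/\sqrt n)$. The other half is used to minimize the empirical risk over a net of that ball.

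**Theorem 5.1.** *Let $C>0$, $0<\gamma\le1$ and $0<\epsilon\le1$, and let $n$ be even. Put*

$$N=1+\Big\lceil2(1+\sqrt C)\max\Big(\frac1{\gamma\epsilon},\frac{C}{\gamma^2\epsilon^2}\Big)\Big\rceil,\qquad L=\Big\lceil\frac{8\kappa^2}{n\epsilon^2}\Big\rceil .$$

*There is an algorithm that, given $n$ examples, solves $N$ fixed offset SVM problems, computes one eigendecomposition, and evaluates the empirical risk of at most $N8^L$ affine classifiers. For every $\mathcal P$, with probability at least $7/8$ its affine output satisfies*

$$R_{\mathcal P}(\hat f)\le r_*(\mathcal P)+4\epsilon+\frac{16\kappa}n+2\sqrt{\frac{\ln(32N)}n}.\tag{7}$$

*Proof.* Write $m=n/2$, $\tau=\gamma\epsilon$ and $\rho=2C/\sqrt m$, so that $L=\lceil\rho^2/\tau^2\rceil$. Let $\mathcal G$ consist of $N$ equally spaced points of $\mathcal B$, including the endpoints. Their spacing is at most $\min(\tau,\tau^2/C)$.

Lemma 3.1 of (Hush et al., 2003) states that $|\psi_{\mathcal P}(b)-\psi_{\mathcal P}(b')|^2\le C|b-b'|$ for all $b,b'$. Since $c_\gamma$ is $1/\gamma$-Lipschitz, there is a nonrandom $b_0\in\mathcal G$ for which $f_0=(\psi_{\mathcal P}(b_0),b_0)$ satisfies

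$$R_{\mathcal P}(f_0)\le r_*(\mathcal P)+2\epsilon.\tag{8}$$

Let $E_m$ denote the mean over the first half of the sample, and let $\psi_m(b)$ be the corresponding fixed offset solution. We bound its deviation by the argument of (Zhang, 2001; Steinwart, 2003). The optimality condition for $\psi_{\mathcal P}(b_0)$ gives a function $g:X\times Y\to[0,1]$, equal to $1$ where $yf_0(x)<1$ and to $0$ where $yf_0(x)>1$, such that

$$2\psi_{\mathcal P}(b_0)=C\,E_{\mathcal P}(gyx).$$

Thus $C(E_{\mathcal P}-E_m)(gyx)$ is a subgradient of the empirical criterion at $\psi_{\mathcal P}(b_0)$. Strong convexity implies

$$2\,|\psi_m(b_0)-\psi_{\mathcal P}(b_0)|\le C\,|(E_{\mathcal P}-E_m)(gyx)| .$$

The right side has second moment at most $C^2/m$. By Markov's inequality, with probability at least $15/16$,

$$|\psi_m(b_0)-\psi_{\mathcal P}(b_0)|\le\rho.\tag{9}$$

Next we construct the net. Searching the leading eigenspace of the second moment matrix is the approach of (Diakonikolas et al., 2019). Rounding in an $\ell_1$ ball avoids a logarithm in the exponent.

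**Lemma 5.1.** *Let $\Sigma$ be positive semidefinite with trace at most one. From its eigendecomposition one can list a set $\mathcal N$ of at most $8^L$ vectors of norm at most $\rho$ with the following property. For every $|\Delta|\le\rho$, some $\Delta'\in\mathcal N$ satisfies*

$$(\Delta-\Delta')^{T}\Sigma(\Delta-\Delta')\le2\rho^2/L .$$

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues, with orthonormal eigenvectors $h_i$. The number $l$ of eigenvalues exceeding $1/L$ is at most $L$. Let $\mathcal N$ consist of those vectors

$$\sum_{i\le l}\frac{\rho\,k_i}{L\sqrt{\lambda_i}}\,h_i,\qquad k\in\mathbb Z^l,\quad\sum_i|k_i|\le L,$$

whose norm is at most $\rho$. There are at most $2^L\binom{2L}{L}\le8^L$ choices of $k$.

Given $\Delta$, put $a_i=\sqrt{\lambda_i}\,\Delta\cdot h_i$. The Cauchy–Schwarz inequality gives $\sum_i|a_i|\le\rho$. For $i\le l$, round $a_i$ toward zero to a multiple $\rho k_i/L$ of $\rho/L$. No coordinate grows in absolute value, so the resulting vector $\Delta'$ lies in $\mathcal N$.

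The $i$-th squared rounding error is at most $|a_i|\rho/L$, and these errors sum to at most $\rho^2/L$. The omitted coordinates contribute $\sum_{i>l}\lambda_i(\Delta\cdot h_i)^2\le\rho^2/L$. ♦

Apply the lemma with $\Sigma$ equal to the mean of $xx^T$ over the second half of the sample. Let $R'$ be the empirical clipped risk on that half. The algorithm returns a minimizer $\hat f$ of $R'$ among the classifiers

$$(\psi_m(b)+\Delta,\,b),\qquad b\in\mathcal G,\quad\Delta\in\mathcal N.$$

When (9) holds, Lemma 5.1 supplies a candidate whose root mean square distance from $f_0$ on the second half is at most $\sqrt2\,\tau$. Hence

$$R'(\hat f)\le R'(f_0)+\sqrt2\,\epsilon.\tag{10}$$

Now condition on the first half, which fixes the classes $\mathcal F_b=\{(\psi_m(b)+\Delta,b):|\Delta|\le\rho\}$. Symmetrization and contraction (Shalev-Shwartz & Ben-David, 2014, Chapter 26) give, for each $b$ and each sign,

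$$E\sup_{f\in\mathcal F_b}\pm\big(R_{\mathcal P}(f)-R'(f)\big)\le\frac{2\rho}{\gamma\sqrt m}=\frac{8\kappa}n .$$

Changing one example moves each supremum by at most $1/m$. By McDiarmid's inequality, a supremum exceeds its mean by $t$ with probability at most $\exp(-nt^2)$. A union bound over the $2N$ suprema shows that, with probability at least $15/16$,

$$|R_{\mathcal P}(f)-R'(f)|\le\frac{8\kappa}n+\sqrt{\frac{\ln(32N)}n}\qquad\text{for all } f\in\bigcup_{b\in\mathcal G}\mathcal F_b.\tag{11}$$

On the event (9), both $\hat f$ and $f_0$ belong to this union. Combining (8), (10) and (11) gives (7). ♦

Exact arithmetic is not needed. An error of $\rho$ in $\psi_m(b)$ is absorbed by doubling $\rho$. An error of $1/L$ in the operator norm of $\Sigma$ changes only the constant in Lemma 5.1. Both subroutines reach such accuracy in polynomial time.

Fix $\gamma$ and a target estimation error. Then $\ln N=O(\ln\kappa)$, and Theorem 5.1 gives a proper learner whenever $n$ exceeds a sufficiently large multiple of $\kappa$. Its running time is

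$$\mathrm{poly}(\kappa,n,d)\,\exp\big(O(\kappa^2/n)\big).$$

This matches part 3 of Theorem 3.1. For $n$ of order $\kappa^2/\ln\kappa$ the time is polynomial, which matches part 4. At the other end of the range, a standard argument shows that order $\kappa$ examples are needed regardless of running time.

**Theorem 5.2.** *Every learner with estimation error less than $3/8$, proper or not, has $n(\kappa)>\lfloor\kappa/2\rfloor/4$ for all large $\kappa$.*

*Proof.* Let $d=\lfloor\kappa/2\rfloor$. For $s\in\{-1,1\}^d$, let $\mathcal P$ be uniform on the examples $(\mathbf e_i,s_i)$. At $b=0$ the criterion separates over the coordinates, and its minimizer satisfies

$$s_i\psi_i=\min\Big(1,\frac C{2d}\Big)\ge\gamma .$$

Thus $r_*(\mathcal P)=0$.

Draw $s$ uniformly and suppose that $n(\kappa)\le d/4$. At least $3d/4$ points are unseen. Given the sample and the random bits of the learner, their labels are independent uniform signs. With probability at least $1/2$, at least half of them are misclassified. So for some $s$ the learner has error at least $3/8$ with probability at least $1/2$, contrary to Definition 2.1. ♦

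All of our matching statements concern a small fixed accuracy. We have not determined the best joint dependence on $\epsilon$ and $\kappa$, nor the full curve of time against sample size for improper learners.
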